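\documentclass[11pt, letterpaper, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks[1]

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bbE}{\mathbb{E}}
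\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmP}{\mathrm{P}}
\newcommand{\rvC}{\mathsf{C}}
\newcommand{\rvV}{\mathsf{V}}
\newcommand{\rvK}{\mathsf{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mc}{M_{\mathrm{cone}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Explicit Codes Attaining the Third-Order Term in the Normal Approximation for the AWGN Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, at any fixed signal-to-noise ratio and error probability, the third-order term $\frac12\log n$ of the additive white Gaussian noise channel with a maximal or equal power constraint is attained by codes that are constructed and encoded in deterministic polynomial time. This holds for both the average and the maximal error probability. In the average case, for every fixed $\delta>0$ and all large $n$, the codes come within $\delta$ nats of random spherical codes. They are decoded on a trellis in time $\exp((1+\delta)\sqrt{n\rvV\log n})$, where $\rvV$ is the dispersion. No sequence of codes that attains the third-order term has trellis width $\exp((1-\delta)\sqrt{n\rvV\log n})$ or less.
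\end{abstract}

\section{Introduction}
The additive white Gaussian noise (AWGN) channel adds an independent standard normal variable to each real input. Let $M^*(W^n,\eps,P)$ be the largest size of a length-$n$ code whose codewords have energy at most $nP$ and whose average error probability is at most $\eps\in(0,1)$. Its growth is governed by the capacity and the dispersion, which in nats are
\begin{equation}
\rvC=\rvC(P)=\frac12\log(1+P),\qquad \rvV=\rvV(P)=\frac{P(P+2)}{2(P+1)^2}.
\end{equation}
Hayashi~\cite{Hayashi09} and Polyanskiy-Poor-Verd\'u~\cite{PPV10} found the first two terms of $\log M^*$, and the latter bounded the third from above by $\frac12\log n+O(1)$. Tan and Tomamichel~\cite[Theorem~1]{TT} proved the matching lower bound
\begin{equation}
\log M^*(W^n,\eps,P)\ge n\rvC+\sqrt{n\rvV}\,\Phi^{-1}(\eps)+\frac12\log n+O(1), \label{eqn:TT}
\end{equation}
where $\Phi$ is the standard normal distribution function.

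Later work has concentrated on the constant. Yavas-Kostina-Effros~\cite[Section~VI-C]{YKE} (see also \cite[Eq.~(13)]{Taricco}) showed that Shannon's cone-packing bound~\cite{Sha59} satisfies
\begin{align}
\log\Mc&=n\rvC+\sqrt{n\rvV}\,\Phi^{-1}(\eps)+\frac12\log n+\rvK(\eps,P)+o(1),\quad\mbox{where}\label{eqn:cone}\\
\rvK(\eps,P)&:=\frac{6+6P+4P^2+P^3}{6(1+P)^2(2+P)}\,\Phi^{-1}(\eps)^2+\frac{P(5P+9)}{6(1+P)(2+P)}+\frac12\log\frac{2\pi P}{(1+P)^2},
\end{align}
and that $\log\Mc-1+o(1)$ is achievable. Taricco~\cite{Taricco} proved that $\log M^*\le\log\Mc+o(1)$ and that random spherical codes achieve exactly $\log\Mc-\gamma+o(1)$, where $\gamma=0.577\ldots$ is Euler's constant. He also reports a draft that obtains the same achievable constant and lowers the converse for equal-power codes by $0.0529$ nats.

Each of these lower bounds is proved by drawing $\exp(\Theta(n))$ independent points on a sphere. The resulting code takes exponential space to write down and exponential time to search. The published guarantees for deterministic constructions that we know of are much coarser. For example, on binary-input symmetric channels the polar codes of Guruswami-Riazanov-Ye~\cite{GRY} fall short of capacity by $n^{1/2+\alpha}$ nats in total, for any fixed $\alpha>0$. Those codes have quasi-linear decoders, but the loss exceeds even the second-order term.

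In this paper, we prove \eqref{eqn:TT} with codes that are constructed and encoded in deterministic polynomial time, and with a constant arbitrarily close to $\rvK(\eps,P)-\gamma$. At a further cost of $1-\gamma$ nats, the error bound holds for every individual message. Decoding takes time $\exp(O(\sqrt{n\log n}))$ on a trellis, and we show that the logarithm of the trellis width is optimal, including its leading constant.

\section{Problem Setup and Definitions}
Let $W^n(\cdot|\bx)$ be the density of $\calN(\bx,\bI)$ on $\bbR^n$. A code consists of codewords $\bx(1),\ldots,\bx(M)$ with $\|\bx(m)\|^2\le nP$, together with disjoint decoding regions. Write $\rmP_m$ for probability when message $m$ is sent, and $\eps_m$ for the corresponding error probability. The code is an {\em $(n,M,\eps,P)_{\mathrm{av}}$-code} if $\frac1M\sum_m\eps_m\le\eps$, and an {\em $(n,M,\eps,P)_{\max}$-code} if $\max_m\eps_m\le\eps$.

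Let $c_\eps$ be the $\eps$-quantile of the cosine of the angle between an input of energy $nP$ and the output. The number $\Mc$ in \eqref{eqn:cone} is the reciprocal of the normalized area of a spherical cap of half-angle $\arccos c_\eps$.

A sequence of codes is {\em explicit} if a deterministic algorithm, in time polynomial in $n$, computes $M$ and maps any message to a rational vector $\bv$ such that the codeword is $\sqrt{nP}\,\bv/\|\bv\|$. The running time includes the construction of all tables. The algorithm may depend on the fixed parameters of the problem, and if $P$ or $\eps$ is irrational it may read $O(\log n)$ of their digits. Explicit codes meet the power constraint with equality.

A {\em trellis} for a code is a directed graph with layers $0,\ldots,n$, a single vertex in the first and in the last layer, and real labels on edges, which join consecutive layers. Its paths from first to last layer are in bijection with the messages, and each path spells the corresponding codeword. The {\em width} is the size of the largest layer.

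\section{Main Results and Remarks}
\begin{theorem}\label{thm:ach}
Fix $0<\eps<1$, $P\in(0,\infty)$ and $\delta>0$. There is an explicit sequence of codes which, for all sufficiently large $n$, are $(n,M,\eps,P)_{\mathrm{av}}$-codes with
\begin{equation}
\log M\ge n\rvC+\sqrt{n\rvV}\,\Phi^{-1}(\eps)+\frac12\log n+\rvK(\eps,P)-\gamma-\delta. \label{eqn:main}
\end{equation}
The same holds for $(n,M,\eps,P)_{\max}$-codes with $\gamma$ replaced by $1$. In both cases the decoder uses at most
\begin{equation}
\exp\big((1+\delta)\sqrt{n\rvV\log n}\big) \label{eqn:width}
\end{equation}
arithmetic operations. Moreover, the codebook is contained in one of size $(1+o(1))M$ that meets the same power and error constraints and has a trellis of width at most \eqref{eqn:width}.
\end{theorem}

\begin{theorem}\label{thm:conv}
Fix $0<\eps<1$, $P\in(0,\infty)$, $0<\vartheta<1$ and $0<\alpha<(1-\vartheta^2)/2$. For all sufficiently large $n$, every $(n,M,\eps,P)_{\mathrm{av}}$-code with a trellis of width at most $\exp(\vartheta\sqrt{n\rvV\log n})$ satisfies
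\begin{equation}
\log M\le n\rvC+\sqrt{n\rvV}\,\Phi^{-1}(\eps)-n^{\alpha}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:ach} is proved in Section~\ref{sec:proof} and Theorem~\ref{thm:conv} in Appendix~\ref{app:conv}. Some remarks come first.
\begin{enumerate}
\item Theorem~\ref{thm:ach} implies \eqref{eqn:TT}. The value $\rvK-\gamma$ is the random coding constant of \cite[Theorem~2]{Taricco}; our contribution is that explicit codes approach it. By the converse in \cite[Corollary~2]{Taricco}, our codes have at least $(\rme^{-\gamma-\delta}-o(1))M^*$ codewords, and $\rme^{-\gamma}>0.56$.

\item The lower bounds in \cite{TT,YKE,Taricco} concern the average error probability. The usual expurgation argument, applied at error level $\eps-\Theta(n^{-1/2})$, guarantees only a fraction $\Theta(n^{-1/2})$ of the codewords and so forfeits the third-order term. Our estimates hold for each transmitted codeword separately, which avoids this loss.

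\item Together, the theorems show that the least logarithmic trellis width at which \eqref{eqn:TT} can be attained is $\sqrt{n\rvV\log n}$, up to a factor arbitrarily close to one. Theorem~\ref{thm:conv} says nothing about decoders that do not work on a trellis, and we do not obtain polynomial-time decoding. The construction is asymptotic: the degree of the polynomial depends on $P$ and $\delta$ and is very large.

\item The code is a concatenation~\cite{Forney} whose inner code has rate slightly {\em above} capacity. Maximum-likelihood decoding of concatenated codes with Reed-Solomon outer codes and random inner codes was analyzed by Thommesen~\cite{Thommesen} at the level of error exponents. Doron-Mosheiff-Wootters~\cite{DMW} studied when a single inner code gives the minimum distance of a random code. Here we need pair statistics to within a factor $1+o(1)$. Standard tools that we use are the syndrome trellis~\cite{Wolf}, the method of conditional expectations~\cite{AS} and, for Theorem~\ref{thm:conv}, Han's converse argument for multiple-access channels~\cite[Chapter~7]{Han}.

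\item A union bound loses one nat, and the computation of $\gamma$ in \cite{Taricco} uses the joint independence of all codewords. Lemma~\ref{lem:pair} shows that conditions on pairs of codewords already give $\gamma$. Its proof moves the channel output slightly to create independence. The idea of obtaining Poisson statistics from invariance under such a perturbation is due to Liggett~\cite{Liggett}, and was applied to Gaussian extremes by Biskup and Louidor~\cite{BL}.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:ach}}\label{sec:proof}
We construct the code, reduce the error analysis to two conditions on pairs of codewords, and then verify those conditions. Throughout, $n$ is sufficiently large, and all estimates are uniform over the messages. We may assume that $\delta$ is rational.

\subsection{Likelihood Ratios And Parameters}
Put $\rho:=P/(1+P)$, so that $\rvC=-\frac12\log(1-\rho)$ and $\rvV=\frac12\rho^2+\rho(1-\rho)$. In any dimension, let $Q=\calN(\bzero,\bI)$. Let $\ell(\bv,\cdot)$ and $\Lambda(\bv,\cdot)$ be the densities with respect to $Q$ of $\calN(\sqrt\rho\,\bv,(1-\rho)\bI)$ and $\calN(\rho\bv,(1-\rho^2)\bI)$ respectively. Both kernels are symmetric, both factor over coordinates, and
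\begin{equation}
\int\ell(\bv,\by)\,\ell(\bv',\by)\,Q(\rmd\by)=\Lambda(\bv,\bv'). \label{eqn:semigroup}
\end{equation}

We fix the following constants, in this order. Let $J$ be a positive integer with $(1+1/J)^2(1+3/J)\le1+\delta/2$. For independent standard normal scalars $X,X'$, the derivative of $s\mapsto\log\bbE[\Lambda(X,X')^{1+s}]$ at $0$ is $-\frac12\log(1-\rho^2)$, which is less than $\rvC$. Hence there are $s\in(0,1)$ and $\beta\in(0,\frac1{10})$, with $1/\beta$ an integer, such that
\begin{equation}
0\le\log\bbE\big[\Lambda(X,X')^{1+s}\big]\le(s-10\beta)\,\rvC. \label{eqn:beta}
\end{equation}
Let $\eta:=\beta^2/(12J+16)$, and let $A$ be an integer that is sufficiently large in terms of $P$, $\beta$ and $\eta$. Put $\lambda:=-\gamma-\delta/2$ in the average case and $\lambda:=-1-\delta/2$ in the maximal case.

Let $q=2^b$, where $b$ is the least multiple of $4/\beta$ with $q\ge n^A$. Set
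\begin{equation}
\Delta:=\frac12\Big(1+\frac3J\Big)\sqrt{n\rvV\log n}.
\end{equation}
Compute integers $r$ and, using \eqref{eqn:cone}, $M_0$ such that
\begin{equation}
r\log q=\frac\Delta J+\frac{\Delta}{J^2}+O(\log n),\qquad\log M_0=\log\Mc+\lambda+o(1), \label{eqn:r}
\end{equation}
and define
\begin{equation}
k:=\lfloor\log_qM_0\rfloor-1,\qquad N:=\Big\lceil\frac{\eta k}{(1-2\eta)r}\Big\rceil,\qquad L:=k+2Nr.
\end{equation}
Divide the $n$ coordinates into $L$ consecutive {\em blocks}, block $j$ having length $n_j:=\lfloor jn/L\rfloor-\lfloor(j-1)n/L\rfloor$. Group the blocks into $N$ consecutive {\em segments}, segment $i$ having $B_i:=\lfloor iL/N\rfloor-\lfloor(i-1)L/N\rfloor$ blocks. Then $r$ and $N$ are $\Theta(\sqrt{n/\log n})$, and
\begin{equation}
r=(\eta+o(1))B_i,\qquad n_j\rvC=(1-2\eta+o(1))\log q. \label{eqn:sizes}
\end{equation}

\subsection{Codebook Construction And Encoding}
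For $\bx,\bx'\in\bbR^l$, define
\begin{equation}
\tau(\bx,\bx'):=\Big(\langle\bx,\bw\rangle,\ \frac{\|\bw\|^2-l}{\sqrt2}\Big),\quad\mbox{where}\quad\bw:=\frac{\bx'-\rho\bx}{\sqrt{1-\rho^2}}. \label{eqn:tau}
\end{equation}
This statistic is additive over blocks. If $\bx'$ has law $\Lambda(\bx,\cdot)Q$, then $\bw$ is standard normal, so $\tau$ has mean zero and covariance $\mathrm{diag}(\|\bx\|^2,l)$. Let $\calX:=n^{-4}\mathbb{Z}\cap[-b,b]$. For a signed measure, $\|\cdot\|_1$ denotes the total variation norm, and $\delta_x$ is the unit mass at $x$. The inner code is supplied by the next lemma, which is proved in Appendix~\ref{app:inner}.

\begin{lemma}\label{lem:inner}
For each of the at most two block lengths $l$, a map $\phi_l:\bbF_q\to\calX^l$ and a set $\calA_l\subset\bbF_q$ with the following properties can be computed in deterministic polynomial time. We omit the subscript $l$.
\begin{enumerate}
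\item[(a)] For $a$ uniform on $\bbF_q$, we have $\Pr(a\notin\calA)=O(n^{-2})$, $\bbE\|\phi(a)\|^2=l+O(n^{-2})$ and $\bbE(\|\phi(a)\|^2-l)^4=O(l^2)$.
\item[(b)] If $a\in\calA$, then $|\|\phi(a)\|^2-l|\le\frac\eta2\log q$, and $\Lambda(\phi(a),\phi(a'))\le2q^{1-4\beta}$ for every $a'\ne a$.
\item[(c)] For $a\in\calA$ and an additive character $\chi$ of $\bbF_q$, let
\begin{equation}
\pi_{a,\chi}:=\frac1q\sum_{a'\ne a}\chi(a')\,\Lambda(\phi(a),\phi(a'))\,\delta_{\tau(\phi(a),\phi(a'))}.
\end{equation}
Then $\|\pi_{a,\chi}\|_1\le q^{-\beta}$ for $\chi\ne1$. The mass, first moment and second moment matrix of $\pi_{a,1}$ are $1$, $\bzero$ and $\mathrm{diag}(\|\phi(a)\|^2,l)$, each up to an error $O(n^{-2})$.
\end{enumerate}
\end{lemma}

A word $\ba\in\bbF_q^L$ is mapped to $\bv=(\bv_1,\ldots,\bv_L)\in\bbR^n$, where $\bv_j:=\phi_{n_j}(a_j)$. Likewise, $\bv'$ always denotes the image of $\ba'$.

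We now define the outer code. Fix distinct $\alpha_1,\ldots,\alpha_L\in\bbF_q$ and let $d:=(2J+2)r$. The {\em syndrome} of segment $i$ is the vector $(\sum_j\alpha_j^ea_j)_{e=0}^{d-1}$, the sum being over the blocks of that segment. Split it into $2J+2$ groups of $r$ consecutive entries, called $s_i^{\mathrm{loc}},s_{i,-J},\ldots,s_{i,J}$ in this order. Let $\calS$ consist of the first $\lceil M_0q^{-k}\rceil$ elements of $\bbF_q^r$, so $q\le|\calS|\le q^2$. The outer code $\calC$ is defined by $N$ {\em local checks} and $N$ {\em coupling checks}:
\begin{equation}
s_i^{\mathrm{loc}}=0,\qquad\sum_{1\le i'\le N:\,|i-i'|\le J}s_{i',\,i-i'}\in\begin{cases}\calS,&i=1,\\ \{0\},&i>1,\end{cases}\qquad i=1,\ldots,N. \label{eqn:checks}
\end{equation}
The syndrome maps are Vandermonde and hence onto, and each group occurs in at most one check. Thus $|\calC|=|\calS|q^k=(1+o(1))M_0$.

Call $\ba\in\calC$ {\em typical} if, for every $j$,
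\begin{equation}
a_j\in\calA_{n_j}\quad\mbox{and}\quad\Big|\sum_{j'\le j}\big(\|\bv_{j'}\|^2-n_{j'}\big)\Big|\le\sqrt n\,b^{1/3}. \label{eqn:typical}
\end{equation}
Let $\calC_0$ be the set of typical words, with codewords $\sqrt{nP}\,\bv/\|\bv\|$. This is the larger codebook in the theorem.

To encode into $\calC_0$, we find a $4$-dimensional space $\calU$ of words with all syndromes zero, whose projection on every four positions is onto. The space of all words with zero syndromes has the latter property, because $B_i\ge d+4$. Choose generators of $\calU$ one at a time. Each must avoid at most $L^4$ proper subspaces. If $\mathbf{e}_0,\mathbf{e}_1,\ldots$ is a basis, then $\sum_tx^t\mathbf{e}_t$ lies in a given proper subspace for fewer than $L$ values of $x\in\bbF_q$. Since $q>L^5$, trying all $x$ succeeds.

The code $\calC$ is a union of cosets of $\calU$. The symbols of a uniform word in a coset are uniform and $4$-wise independent. By Lemma~\ref{lem:inner}(a), the sum of $\|\bv_j\|^2-n_j$ over $t$ consecutive blocks has fourth moment $O((tn/L)^2)$. Every initial interval is a union of dyadic intervals of distinct lengths. So the largest partial sum in \eqref{eqn:typical} has $L^4$-norm at most
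\begin{equation}
\sum_{p:\,2^p\le L}O\Big(\big[2^{-p}L\,(2^pn/L)^2\big]^{1/4}\Big)=O(\sqrt n).
\end{equation}
Therefore the fraction of atypical words in {\em every} coset is $O(b^{-4/3}+1/n)\le1/b$. A message is a pair consisting of a coset, indexed by linear algebra, and a positive integer $t\le(1-1/b)q^4$. The encoder lists the $q^4$ words of the coset and takes the $t$-th typical one. This map is injective, and both it and its inverse take polynomial time. Its image $\calC_1$ satisfies
\begin{equation}
\calC_1\subset\calC_0\subset\calC,\qquad|\calC_1|=(1-o(1))|\calC|. \label{eqn:nested}
\end{equation}

\subsection{Maximum-Likelihood Decoding}
The decoder finds the codeword of $\calC_0$ that has the largest inner product with the output, breaking ties lexicographically. When $\calC_1$ is in use, a result outside $\calC_1$ counts as an error.

A trellis for $\calC_0$ is obtained as follows. At a coordinate in block $j$ of segment $i$, the vertex records the symbol $a_j$, the energy $\sum_{j'\le j}\|\bv_{j'}\|^2$, and the total energy $\|\bv\|^2$, which is guessed on the first edge and verified on the last. It also records the partial sums of local check $i$ and of coupling checks $i-J,\ldots,i+J$. These data determine the edge labels and suffice to enforce \eqref{eqn:checks} and \eqref{eqn:typical}. Energies take polynomially many values, so the width is at most $q^dn^{O(1)}$ and the degrees are polynomial. By \eqref{eqn:r} and the choice of $J$,
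\begin{equation}
d\log q\le(1+\delta/2)\sqrt{n\rvV\log n}+O(\log n).
\end{equation}
Hence both the width and the cost of the Viterbi algorithm are at most \eqref{eqn:width}.

\subsection{An Error Bound In Terms Of Pairs Of Codewords}\label{sec:pair}
Write $M:=|\calC_0|$, and let $\bu_1,\ldots,\bu_M$ be the unit vectors $\bv/\|\bv\|$. This subsection uses nothing about them except that $\log M=\log\Mc+\lambda+o(1)$.

Let $\sigma$ be the uniform distribution on the unit sphere. If $\theta\sim\sigma$, then $\langle\bu_m,\theta\rangle$ has density $p(c)=p(0)(1-c^2)^{(n-3)/2}$, where $p(0)=(1+o(1))\sqrt{n/(2\pi)}$. Put $\psi(c):=\log(M\int_c^1p)$. Integration by parts gives, uniformly on compact subsets of $(0,1)$,
\begin{equation}
\psi(c)=\log M+\frac n2\log(1-c^2)+O(\log n),\qquad\psi'(c)=-(1+o(1))\frac{nc}{1-c^2}. \label{eqn:psi}
\end{equation}
The {\em level} of message $m$ is $T_m:=\psi(\langle\bu_m,\theta\rangle)$. Under $\sigma$ it has density $\rme^t/M$ for $t<\log M$. Under $\rmP_m$ we take $\theta$ to be the direction of the output, so the decoder selects a message of least level. The conditional law of $\theta$ given $T_m$ is the same under $\rmP_m$ and $\sigma$.

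Under $\rmP_m$, the cotangent of the angle between $\bu_m$ and $\theta$ is $U=(\sqrt{nP}+Z)/R$, where $Z\sim\calN(0,1)$ and $R^2\sim\chi^2_{n-1}$ are independent. Its density at $u$ is $\bbE[R\,\Phi'(uR-\sqrt{nP})]$. Since $R-\sqrt n$ converges in law to $\calN(0,\frac12)$, the density of $\sqrt n(U-\sqrt P)$ converges locally uniformly to that of $\calN(0,1+P/2)$. In particular, $c_\eps=\sqrt\rho+O(n^{-1/2})$. Also $\psi(c_\eps)=\lambda+o(1)$. By \eqref{eqn:psi}, levels in the {\em window} $[-\log^2n,\log^2n]$ correspond to cosines $c_\eps+o(n^{-1/2})$, where $|\rmd T_m/\rmd U|=(1+o(1))n\sqrt P/(1+P)$. Thus, uniformly in the window, $T_m$ has density $(1+o(1))f_n$ under $\rmP_m$, and for fixed $t$,
\begin{equation}
\rmP_m(T_m>t)=\eps+(\lambda-t+o(1))f_n,\qquad\mbox{where}\quad f_n:=\frac{\Phi'(\Phi^{-1}(\eps))}{\sqrt{n\rvV}}. \label{eqn:local}
\end{equation}

Two orthonormal coordinates of $\theta\sim\sigma$ have joint density $\frac{n-2}{2\pi}(1-x_1^2-x_2^2)_+^{(n-4)/2}$. Consequently, if $\langle\bu_m,\bu_{m'}\rangle=\hat\rho\in(-1,1)$, the two cosines have joint density $p(c)p(c')h_{c,c'}(\hat\rho)$, where
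\begin{equation}
h_{c,c'}(\hat\rho)=\frac{n-2}{2\pi p(0)^2}\cdot\frac{(1-\hat\rho^2)^{-(n-3)/2}}{\sqrt{(1-c^2)(1-c'^2)}}\bigg(1-\frac{(\hat\rho-cc')^2}{(1-c^2)(1-c'^2)}\bigg)_+^{(n-4)/2}. \label{eqn:h}
\end{equation}
The following lemma takes the place of the random-coding union bound. It is proved in Appendix~\ref{app:pair}.

\begin{lemma}\label{lem:pair}
Suppose that each $m$ has a set $\calR_m$ of other messages such that the following hold uniformly in $m$.
\begin{enumerate}
\item[(P1)] We have $\langle\bu_m,\bu_{m'}\rangle=\rho+o(1)$ uniformly over $m'\in\calR_m$. Uniformly over $c,c'$ whose levels lie in the window,
\begin{equation}
\frac1M\sum_{m'\in\calR_m}h_{c,c'}(\langle\bu_m,\bu_{m'}\rangle)\le1+o(1).
\end{equation}
\item[(P2)] We have $\rmP_m(\calB_m\cup\calB_m')=o(n^{-1/2})$, where
\begin{align}
\calB_m&:=\big\{T_m\le\log n\mbox{ and }T_{m'}\le T_m+\log n\mbox{ for some }m'\notin\calR_m\cup\{m\}\big\},\\
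\calB_m'&:=\big\{T_{m'}<-\log^2n\mbox{ for some }m'\in\calR_m\big\}.
\end{align}
\end{enumerate}
Then, for any set $\calM$ of $(1-o(1))M$ messages, least-level decoding among all $M$ messages gives
\begin{equation}
\max_m\eps_m\le\eps+(\lambda+1+o(1))f_n,\qquad\frac1{|\calM|}\sum_{m\in\calM}\eps_m\le\eps+(\lambda+\gamma+o(1))f_n. \label{eqn:pairconc}
\end{equation}
\end{lemma}

From now on, fix the transmitted word $\ba\in\calC_0$, with index $m$. For another word $\ba'$, put $\omega:=\tau(\bv,\bv')/\sqrt n\in\bbR^2$. We take $\calR_m$ to be the set of $\ba'\in\calC_0$ that differ from $\ba$ in every block and have $\|\omega\|\le\log n$.

\subsection{A High-Probability Set}
Let $\bar\bv:=\sqrt n\,\bu_m$. After division by $\sqrt{1+P}$, the output is $\by=\sqrt\rho\,\bar\bv+\sqrt{1-\rho}\,\bZ$ with $\bZ\sim Q$. It has density $\ell(\bar\bv,\cdot)$ with respect to $Q$. Write $\ell_j:=\ell(\bv_j,\by_j)$ and
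\begin{equation}
D_i:=\sum_{j\text{ in segments }1,\ldots,i}\log\ell_j-\frac iN\log\ell(\bv,\by),
\end{equation}
so $D_0=D_N=0$. Let $\calG$ be the set of outputs that satisfy the following conditions.
\begin{enumerate}
\item[(G1)] $|\|\by\|^2-n|\le10\sqrt{n\log n}$, $|\langle\bu_m,\by\rangle-\sqrt{n\rho}|\le2\sqrt{\log n}$ and $\ell(\bar\bv,\by)\le n\,\ell(\bv,\by)$.
\item[(G2)] $q^{1-3\eta}\le\ell_j\le q^{1-\eta}$ for all $j$.
\item[(G3)] $|D_i|\le\Delta$ and $|D_i-D_{i-1}|\le\Delta/J$ for all $i$.
\end{enumerate}
We claim that
\begin{equation}
\rmP_m(\calG^c)=o(n^{-1/2}). \label{eqn:good}
\end{equation}

The first two inequalities in (G1) fail with probability $O(1/n)$, by the normal and chi-square tail bounds. Let $\bd:=\sqrt P(\bar\bv-\bv)$. By \eqref{eqn:typical}, $\|\bd\|\le\sqrt P\,b^{1/3}=o(\sqrt{\log n})$. For an interval $I$ of coordinates, direct substitution gives
\begin{equation}
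\log\ell(\bv_I,\by_I)=|I|\rvC+\frac\rho2\big(\|\bar\bv_I\|^2-|I|\big)+\sum_{t\in I}\xi_t-\langle\bd_I,\bZ_I\rangle-\frac12\|\bd_I\|^2, \label{eqn:interval}
\end{equation}
where $\xi_t:=\frac\rho2(1-Z_t^2)+\sqrt{\rho(1-\rho)}\,\bar v_tZ_t$. Outside an event of probability $O(n^{-2})$, we have $|\langle\bd_I,\bZ_I\rangle|\le\|\bd\|\sqrt{8\log n}$ for all $I$. The last two terms of \eqref{eqn:interval} are then $o(\log n)$. Their sum is $\log\ell(\bv_I,\by_I)-\log\ell(\bar\bv_I,\by_I)$, which gives the rest of (G1).

Suppose that $|c_t|\le1$ and that $\Xi=\sum_tc_t\xi_t$ has variance $\varsigma^2$. Evaluating the Gaussian integral shows that $\log\bbE\rme^{u\Xi}\le\varsigma^2u^2/(2(1-|u|))$ for $|u|<1$. Hence
\begin{equation}
\Pr\big(|\Xi|>\sqrt{2\varsigma^2x}+x\big)\le2\rme^{-x},\qquad x>0. \label{eqn:bernstein}
\end{equation}
For a single block, $\varsigma^2$ is at most $\log q$ times a constant that depends only on $P$. With $x=3\log n$ and $A$ large, the deviation in \eqref{eqn:bernstein} is at most $\frac\eta2\log q$. By Lemma~\ref{lem:inner}(b), the energy term in \eqref{eqn:interval} is at most $\frac\eta4\log q+o(1)$ in absolute value. Now \eqref{eqn:sizes} shows that (G2) fails with probability $O(n^{-2})$.

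For (G3), let $i<i'$ and $u:=(i'-i)/N$. By \eqref{eqn:typical} and \eqref{eqn:interval}, $D_{i'}-D_i$ equals a sum $\Xi$ with coefficients $1-u$ and $-u$, plus $o(\sqrt{n\log n})$. The variance of this sum is $n\rvV(u(1-u)+o(1))$. First take $x=3\log n$. Outside an event of probability $O(1/n)$, all increments with $u\le1/(32J^2)$ are at most $\frac1{2J}\sqrt{n\rvV\log n}\le\Delta/J$ in absolute value. Next take $x=(\frac12+\frac1J)\log n$, and apply \eqref{eqn:bernstein} to $D_i-D_0$ on a grid of $O(J^2)$ indices with spacing at most $N/(32J^2)$. Since $u(1-u)\le\frac14$, we have $|D_i|\le\frac12(1+\frac2J)\sqrt{n\rvV\log n}$ on the grid, outside an event of probability $O(n^{-1/2-1/J})$. Adding the two bounds gives (G3) and proves \eqref{eqn:good}.

\subsection{Weighted Counts Within A Segment}
Consider a possible content $\ba'$ of segment $i$. Let $S$ be the set of blocks in which it differs from $\ba$, and write $\Lambda_j:=\Lambda(\bv_j,\bv_j')$. Call the segment {\em heavy} if $|S|\ge\beta B_i/2$, and {\em light} otherwise. On a heavy segment, prescribing the syndrome has almost no effect on the pair statistics.

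\begin{lemma}\label{lem:fourier}
Fix a syndrome in $\bbF_q^d$ and a set $S$ of $t\ge\beta B_i/2$ blocks of segment $i$. Then
\begin{equation}
\Big\|\,q^{d-t}\sum_{\ba'}\Big(\prod_{j\in S}\Lambda_j\Big)\delta_{(\tau(\bv_j,\bv_j'))_{j\in S}}-\bigotimes_{j\in S}\pi_{a_j,1}\Big\|_1\le q^{-r},
\end{equation}
where the sum is over the contents that have this syndrome and differ from $\ba$ exactly on $S$.
\end{lemma}
\begin{proof}
Fix a nontrivial character $\chi$ and put $\chi_x(a):=\chi(xa)$. Expand the indicator of the syndrome in characters of $\bbF_q^d$. The first measure becomes $\sum_f\pm\bigotimes_{j\in S}\pi_{a_j,\chi_{f(\alpha_j)}}$, where $f$ runs over the polynomials of degree less than $d$. The term $f=0$ is the second measure. Any other $f$ has fewer than $d$ zeros, so by Lemma~\ref{lem:inner}(c) its term has norm at most $2^dq^{-\beta(t-d)}$. These terms total at most $q^{3d-\beta^2B_i/2}$. Finally, $3d=(6J+6)r$, while $\beta^2B_i/2=(6J+8+o(1))r$ by \eqref{eqn:sizes}.
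\end{proof}

In particular, for a fixed syndrome and a fixed heavy set $S$ of size $t$,
\begin{equation}
q^{(1-\eta)(B_i-t)}\sum_{\ba'}\prod_{j\in S}\Lambda_j\le\big(1+O(B_in^{-2})\big)\,q^{B_i-d}\,q^{-\eta(B_i-t)}. \label{eqn:heavy}
\end{equation}
The prefactor on the left is the bound that (G2) gives for the blocks outside $S$.

Light segments are controlled by the local check. Any $r$ columns of that check are linearly independent. So if $\ba'$ satisfies it and $|S|=t>0$, then $t>r$, and the symbols in $r$ of the blocks of $S$ are determined by the others. For the determined blocks use $\Lambda_j\le2q^{1-4\beta}$. For the others use $\sum_{a_j'\ne a_j}\Lambda_j\le2q$, from Lemma~\ref{lem:inner}(c). Summing over the light contents with $S\ne\emptyset$ that satisfy the local check,
\begin{equation}
\sum_{\ba'}\prod_{j\in S}\frac{\Lambda_j}{q^{1-3\eta}}\le\sum_{r<t<\beta B_i/2}(2B_i)^t\,q^{3\eta t-4\beta r}\le q^{-\beta r}. \label{eqn:light}
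\end{equation}
The last step uses $2B_i\le q^\eta$ and $4\eta t\le(2+o(1))\beta r$.

\subsection{Verifying Condition (P1)}
Define a measure on $\bbR^2$ by
\begin{equation}
\mu:=\frac1{|\calC|}\sum_{\ba'\in\calC:\ a_j'\ne a_j\ \forall j}\Lambda(\bv,\bv')\,\delta_\omega.
\end{equation}
Let $\mu_0$ be the image of $\bigotimes_{j=1}^L\pi_{a_j,1}$ under $(\tau_j)\mapsto\sum_j\tau_j/\sqrt n$. Membership in $\calC$ depends only on the $N$ syndromes, and $|\calC|q^{Nd-L}$ syndrome sequences are allowed. Applying Lemma~\ref{lem:fourier} in every segment and averaging over these sequences gives
\begin{equation}
\|\mu-\mu_0\|_1=O(Nq^{-r}). \label{eqn:tv}
\end{equation}

Each $\tau_j$ is bounded by a power of $\log n$. By Lemma~\ref{lem:inner}(c) and \eqref{eqn:typical}, uniformly for $z\in\bbR^2$ with $\|z\|\le3\log n$,
\begin{equation}
\int\rme^{\langle z,\omega\rangle}\mu_0(\rmd\omega)=\prod_{j=1}^L\Big(1+\frac{z_1^2\|\bv_j\|^2+z_2^2n_j}{2n}+O(n^{-5/4})\Big)=\rme^{\|z\|^2/2+o(1)}. \label{eqn:mgf}
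\end{equation}
Together with \eqref{eqn:tv} and the Chernoff bound, this yields
\begin{equation}
\mu(\bbR^2)=1+o(1),\qquad\mu(\|\omega\|>\log n)=O\big(\rme^{-(\log n)^2/4}\big). \label{eqn:tail}
\end{equation}
It also yields a local statement. Let $\hat\mu(\rmd\omega):=\rme^{\|\omega\|^2/2}\mu_0(\rmd\omega)$, and take any points $z_n$ with $\|z_n\|\le2\log n$. By \eqref{eqn:mgf}, the measure $\rme^{-\|\omega-z_n\|^2/2}\hat\mu(\rmd\omega)$, translated by $-z_n$, has a moment generating function that tends to that of $\calN(\bzero,\bI)$. It follows that
\begin{enumerate}
\item[(L1)] $\hat\mu$, translated by $-z_n$, converges vaguely to $(2\pi)^{-1}$ times Lebesgue measure;
\item[(L2)] $\hat\mu$ gives uniformly bounded mass to the unit squares that meet $\{\|\omega\|\le\log n\}$.
\end{enumerate}

We next compare $h_{c,c'}$ with $\Lambda$ for $\|\omega\|\le\log n$. Let $\hat\rho$ be the cosine between $\bv$ and $\bv'$. Let $\bw$ be as in \eqref{eqn:tau} for this pair, and let $\bw_\perp$ be its component orthogonal to $\bv$. We have $1-\hat\rho^2=(1-\rho^2)\|\bw_\perp\|^2/\|\bv'\|^2$ and $\Lambda(\bv,\bv')=(1-\rho^2)^{-n/2}\exp(\frac12\|\bv'\|^2-\frac12\|\bw\|^2)$. So, with $F(x):=\frac12(x-1-\log x)$,
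\begin{equation}
\log\frac{(1-\hat\rho^2)^{-n/2}}{\Lambda(\bv,\bv')}=\frac{\langle\bv,\bw\rangle^2}{2\|\bv\|^2}+nF\Big(\frac{\|\bw_\perp\|^2}n\Big)-nF\Big(\frac{\|\bv'\|^2}n\Big)=\frac{\|\omega\|^2-\zeta_1^2}2+o(1), \label{eqn:identity}
\end{equation}
where we define
\begin{equation}
\zeta_1:=\frac{\|\bv'\|^2-n}{\sqrt{2n}},\qquad\zeta_2:=\frac{\langle\bv,\bv'\rangle-\frac\rho2(\|\bv\|^2+\|\bv'\|^2)-n(cc'-\rho)}{(1-\rho)\sqrt n}.
\end{equation}
Recall that $c,c'=\sqrt\rho+O(n^{-1/2})$. Taylor expansion gives $\hat\rho-cc'=(1-\rho)\zeta_2/\sqrt n+O(n^{-1}\log^2n)$. In particular $\hat\rho=\rho+o(1)$. Substituting this and \eqref{eqn:identity} into \eqref{eqn:h},
\begin{equation}
\frac{h_{c,c'}(\hat\rho)}{\Lambda(\bv,\bv')}=(1+o(1))\,\kappa\,\rme^{(\|\omega\|^2-\|\zeta\|^2)/2},\qquad\kappa:=\frac{(1-\rho^2)^{3/2}}{1-\rho}. \label{eqn:ratio}
\end{equation}

The vector $\zeta$ is an affine function of $\omega$, because
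\begin{align}
\langle\bv,\bv'\rangle&=\rho\|\bv\|^2+\sqrt{n(1-\rho^2)}\,\omega_1,\\
\|\bv'\|^2&=\rho^2\|\bv\|^2+2\rho\sqrt{n(1-\rho^2)}\,\omega_1+(1-\rho^2)\big(n+\sqrt{2n}\,\omega_2\big).
\end{align}
Its linear part does not depend on $n$ and has determinant $\pm\kappa$. By \eqref{eqn:typical}, it vanishes at a point $z_n$ of norm $O(b^{1/3})$. The right side of \eqref{eqn:ratio} is $\rme^{O(\log^2n)}$, so \eqref{eqn:tv} lets us replace $\mu$ by $\mu_0$ at a cost $o(1)$. Using \eqref{eqn:nested}, we obtain
\begin{equation}
\frac1M\sum_{\ba'\in\calR_m}h_{c,c'}(\hat\rho)\le(1+o(1))\int_{\|\omega\|\le\log n}\kappa\,\rme^{-\|\zeta\|^2/2}\,\hat\mu(\rmd\omega)+o(1).
\end{equation}
By (L2), the part of the integral with $\|\omega-z_n\|>R$ tends to zero as $R\to\infty$, uniformly in $n$. By (L1), the integral therefore tends to $\frac1{2\pi}\int\kappa\,\rme^{-\|\zeta\|^2/2}\,\rmd\omega=1$. This holds along every sequence of choices of $\ba,c,c'$, so it holds uniformly. Thus (P1) is satisfied.

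\subsection{Verifying Condition (P2)}
We first convert levels to likelihoods. If the cosine between $\bv'$ and $\by$ is $c$, then
\begin{equation}
\log\ell(\bv',\by)=n\rvC+\frac{\|\by\|^2(c^2-\rho)-(c\|\by\|-\sqrt\rho\,\|\bv'\|)^2}{2(1-\rho)},
\end{equation}
which increases with $c$ when the norms are fixed. Let $\by\in\calG$, let $\ba'$ be typical, and suppose that $c=\sqrt\rho+O(\sqrt{n^{-1}\log n})$. By \eqref{eqn:psi}, the right side is then $\log M-\psi(c)+O(\log n)$. This range of $c$ contains the cosines with levels $T_m$, $T_m+\log n$ and $-\log^2n$. Hence there is a constant $C_0$, {\em depending only on $P$}, such that on $\calG$,
\begin{align}
T_m\le\log n&\ \Longrightarrow\ \ell(\bv,\by)\ge Mn^{-C_0},\label{eqn:imp1}\\
T_{m'}\le T_m+\log n&\ \Longrightarrow\ \ell(\bv',\by)\ge\ell(\bv,\by)\,n^{-C_0},\label{eqn:imp2}\\
T_{m'}<-\log^2n&\ \Longrightarrow\ \ell(\bv',\by)\ge M\rme^{\log^2n}n^{-C_0}.\label{eqn:imp3}
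\end{align}
By (G1), \eqref{eqn:imp3}, \eqref{eqn:semigroup} and \eqref{eqn:tail},
\begin{equation}
\rmP_m(\calB_m'\cap\calG)\le\frac{n^{C_0+1}\rme^{-\log^2n}}M\sum_{\ba'\in\calR_m}\Lambda(\bv,\bv')=o(1/n). \label{eqn:Bprime}
\end{equation}

Let $\calG':=\calG\cap\{T_m\le\log n\}$ and $\ell_j':=\ell(\bv_j',\by_j)$. By (G1) and \eqref{eqn:imp2},
\begin{equation}
\rmP_m(\calB_m\cap\calG)\le n^{C_0+1}\sum_{\ba'\in\calC_0\setminus(\calR_m\cup\{\ba\})}\int_{\calG'}\Big(\prod_{j=1}^L\frac{\ell_j'}{\ell_j}\Big)\ell(\bv,\by)\,Q(\rmd\by). \label{eqn:B}
\end{equation}
We bound the product as follows. In a light segment, the factors with $a_j'=a_j$ cancel, and in the others we use $\ell_j\ge q^{1-3\eta}$. In a heavy segment, we use $\ell_j'\le q^{1-\eta}$ when $a_j'=a_j$. The product of the denominators over all heavy segments is bounded from below as a whole. What remains is a constant times $\prod_{j:a_j'\ne a_j}\ell_j'$. By \eqref{eqn:semigroup}, its integral against $\ell(\bv,\cdot)Q$ over all of $\bbR^n$ is that constant times $\prod_{j:a_j'\ne a_j}\Lambda_j$. We may then extend each sum from $\calC_0$ to $\calC$. The words in \eqref{eqn:B} fall into four classes.

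\smallskip
\noindent{\em 1) No segment is heavy.} By \eqref{eqn:light}, these words contribute at most $(1+q^{-\beta r})^N-1$ to the sum.

\smallskip
\noindent{\em 2) All blocks differ, but $\|\omega\|>\log n$.} By \eqref{eqn:imp1} and \eqref{eqn:tail}, the contribution is $O(n^{C_0}\rme^{-(\log n)^2/4})$.

\smallskip
\noindent{\em 3) All segments are heavy, but some block agrees.} Apply \eqref{eqn:imp1}, and sum \eqref{eqn:heavy} over the $|\calC|q^{Nd-L}$ allowed syndrome sequences and the nonempty sets of agreeing blocks. The contribution is at most
\begin{equation}
\frac{2n^{C_0}|\calC|}M\big((1+q^{-\eta})^L-1\big)=O\big(n^{C_0+1}q^{-\eta}\big). \label{eqn:class3}
\end{equation}

\noindent{\em 4) Both kinds of segment occur.} Fix the set $\calH$ of heavy segments and let $H:=|\calH|$. Call a light segment {\em exposed} if it is within distance $J$ of a heavy one, and let $E\ge1$ be the number of exposed segments. Exactly $H+E$ coupling checks involve a heavy segment. Given the contents of the light segments, the syndromes of the heavy ones can thus be chosen in at most $q^2q^{r((2J+1)H-H-E)}$ ways, where $q^2$ allows for $\calS$. By \eqref{eqn:heavy}, the weighted sum over the heavy segments is at most
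\begin{equation}
2q^2q^{r(2JH-E)}\prod_{i\in\calH}q^{B_i-d}=2q^{2-rE}\prod_{i\in\calH}q^{B_i-2r}\le2q^{2+Hk/N-(r-1)E}. \label{eqn:count}
\end{equation}
For the last step, a run of $g$ consecutive segments has at least $gL/N-1$ blocks, and there are at most $E$ maximal runs of light segments. By \eqref{eqn:light}, summing over the light segments costs a further factor $(1+q^{-\beta r})^N\le2$.

It remains to bound the denominator. We claim that the increment of $D_i$ across a maximal light run is at most $\Delta/J$ times the number of exposed segments in the run. If all its segments are exposed, this is the second part of (G3). Otherwise, each end of the run that borders a heavy segment accounts for $J$ exposed segments, and $|D_i|\le\Delta$ there. At any other end, $D_i=0$. This proves the claim. By \eqref{eqn:imp1} and $M\ge q^k$, it follows that
\begin{equation}
\prod_{j\text{ in heavy segments}}\ell_j\ge\ell(\bv,\by)^{H/N}\rme^{-E\Delta/J}\ge n^{-C_0}q^{Hk/N}\rme^{-E\Delta/J}. \label{eqn:denominator}
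\end{equation}
Deleting the exposed segments leaves at most $E+1$ intervals, each entirely heavy or entirely light. So at most $(4N)^E$ sets $\calH$ have a given $E$. By \eqref{eqn:count}, \eqref{eqn:denominator} and \eqref{eqn:r}, this class contributes at most
\begin{equation}
4n^{C_0}q^2\sum_{E\ge1}\big(4Nq^{1-r}\rme^{\Delta/J}\big)^E=\exp\big(-\Delta/J^2+O(\log n)\big).
\end{equation}

Classes 1, 2 and 4 contribute less than any fixed negative power of $n$. Since $C_0$ depends only on $P$, we may require $\eta A\ge2C_0+3$. Then \eqref{eqn:B} and \eqref{eqn:class3} give $\rmP_m(\calB_m\cap\calG)=O(1/n)$. With \eqref{eqn:good} and \eqref{eqn:Bprime}, this proves (P2).

\subsection{Evaluating The Error Bound}
Apply Lemma~\ref{lem:pair} with $\calM=\calC_1$ and with $\calM=\calC_0$. By the choice of $\lambda$, the relevant error probability of either code is at most $\eps-(\delta/2-o(1))f_n$, which is below $\eps$ for large $n$. By \eqref{eqn:r} and \eqref{eqn:nested}, $\log|\calC_1|=\log\Mc+\lambda+o(1)$. Inserting \eqref{eqn:cone} gives \eqref{eqn:main} and its maximal-error version. Theorem~\ref{thm:ach} follows.\qed

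\appendices
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
The notation of this appendix is independent of Section~\ref{sec:proof}. Put $K:=\vartheta\sqrt{n\rvV\log n}$ and $z:=\Phi^{-1}(\eps)$. Suppose that for infinitely many $n$ there is a code as in the theorem with $\log M>n\rvC+\sqrt{n\rvV}z-n^\alpha$.

Cut the trellis into halves of lengths $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. For a message, let $M_1$ and $M_2$ be the numbers of first-half and second-half paths at its middle vertex. Then $M_1M_2$ messages pass through that vertex. There are at most $\rme^K$ middle vertices, so all but a fraction $1/n$ of the messages satisfy
\begin{equation}
M_1M_2\ge M\rme^{-K}/n. \label{eqn:rectangle}
\end{equation}
For a codeword $(\bx_1,\bx_2)$ and $i=1,2$, let $P_i:=\lceil\|\bx_i\|^2\rceil/n_i$ and
\begin{equation}
I_i:=\log\frac{W^{n_i}(\bY_i|\bx_i)}{\calN(\bY_i;\bzero,(1+P_i)\bI)}.
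\end{equation}
Define the events $\calE_0:=\{I_1+I_2\le\log M-5\log n\}$ and $\calE_i:=\{I_i\le\log M_i-3\log n\}$.

Let $Q_i$ be the uniform mixture of the densities $\calN(\bzero,(1+j/n_i)\bI)$ on $\bbR^{n_i}$, for $0\le j\le\lceil nP\rceil$. Then $W^{n_i}(\cdot|\bx_i)\le n^2\rme^{I_i}Q_i$. On $\calE_1$, the output density is therefore at most $(M_1/n)\,Q_1\times W^{n_2}(\cdot|\bx_2)$. The $M_1$ messages that share a second-half path have disjoint decoding regions. So their probabilities of being decoded correctly while $\calE_1$ occurs add up to at most $M_1/n$, and the average of this probability over all messages is at most $1/n$. The same holds for $\calE_2$, and for $\calE_0$ by comparison with $Q_1\times Q_2$. Hence
\begin{equation}
\eps\ge\frac1M\sum_m\rmP_m(\calE_0\cup\calE_1\cup\calE_2)-\frac3n. \label{eqn:han}
\end{equation}

Fix a message that satisfies \eqref{eqn:rectangle}. The variables $I_1,I_2$ are independent, with means at most $n_i\rvC(P_i)$ and variances $n_i\rvV(P_i)+O(1)$. By rotational invariance, each is distributed as a sum of $n_i$ i.i.d.\ terms with bounded third moments. Put $G_i:=I_i-\bbE I_i$ and $g:=n\rvC+1-\sum_in_i\rvC(P_i)$. The $P_i$ are bounded, $\rvC(\cdot)$ is strongly concave on bounded intervals, and $2\rvC'(P)\le1$. So for some $c>0$,
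\begin{equation}
g\ge\rvC'(P)\Big(nP+2-\sum_in_iP_i\Big)+c\sum_in_i(P_i-P)^2. \label{eqn:g}
\end{equation}
Both terms on the right are nonnegative. Expanding $\rvV(\cdot)$ at $P$ now shows that $G_1+G_2$ has variance $n\rvV+O(g+1)$. Moreover,
\begin{equation}
\calE_0\supset\{G_1+G_2\le a\},\qquad a:=\sqrt{n\rvV}z+g-2n^\alpha. \label{eqn:E0}
\end{equation}

If $g\ge c_1\sqrt n$ for a large constant $c_1$, then Chebyshev's inequality gives $\rmP_m(\calE_0)\ge(1+\eps)/2$, since the variance is at most $n$. Assume that $g<c_1\sqrt n$. Then $P_i=P+o(1)$ by \eqref{eqn:g}, and the Berry-Esseen theorem gives
\begin{equation}
\Pr(G_1+G_2\le a)\ge\eps-O(n^{\alpha-1/2}).
\end{equation}
By \eqref{eqn:rectangle}, $\sum_i(\log M_i-3\log n-\bbE I_i)\ge-K-O(\sqrt n)$. So for one of the halves, say the first, $\calE_1\supset\{G_1\le-K/2-c_2\sqrt n\}$. Here $c_2$ is a constant, which we take large enough that $|a|\le c_2\sqrt n$. The event
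\begin{equation}
\Big\{-\frac K2-(c_2+1)\sqrt n<G_1\le-\frac K2-c_2\sqrt n\Big\}\cap\Big\{G_2>\frac K2+(2c_2+1)\sqrt n\Big\}
\end{equation}
lies in $\calE_1$ and is disjoint from $\{G_1+G_2\le a\}$. Each $G_i$ has variance $(1+o(1))n\rvV/2$. The normal approximation to each of the two independent events above is thus $n^{-\vartheta^2/4+o(1)}$, which dominates the Berry-Esseen error. In both cases, then,
\begin{equation}
\rmP_m(\calE_0\cup\calE_1\cup\calE_2)\ge\eps-O(n^{\alpha-1/2})+n^{-\vartheta^2/2-o(1)},
\end{equation}
uniformly over the messages that satisfy \eqref{eqn:rectangle}. Since $\alpha-\frac12<-\frac{\vartheta^2}2$, this contradicts \eqref{eqn:han} for large $n$.\qed

\section{Proof of Lemma~\ref{lem:inner}}\label{app:inner}
We show that a random map works, and then derandomize it. Compute a rational probability mass function $\nu$ on $\calX$ with $\nu(x)=(1+O(n^{-3}))n^{-4}\Phi'(x)$. Let the $ql$ coordinates of $\phi$ be i.i.d.\ with law $\nu$, and let $\bX,\bX'$ be further independent vectors with law $\nu^l$.

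When $\bx,\bx'\in\calX^l$ move within their grid cells, $\log\Lambda$, $\tau$ and the squared norms change by $O(n^{-3})$. The laws $\calN(0,1)$ and $\calN(\rho x,1-\rho^2)$ with $|x|\le b$ have mass $\rme^{-\Omega(b^2)}$ outside $[-b,b]$. Comparing sums with Gaussian integrals cell by cell gives three facts.
\begin{enumerate}
\item[(F1)] For every $\bx\in\calX^l$, the moments of order at most two of $\tau(\bx,\bX')$, weighted by $\Lambda(\bx,\bX')$, are within $O(n^{-2})$ of $1$, $\bzero$ and $\mathrm{diag}(\|\bx\|^2,l)$.
\item[(F2)] $\bbE\|\bX\|^2=l+O(n^{-2})$ and $\bbE(\|\bX\|^2-l)^4=O(l^2)$. For $A$ large, the Chernoff bound gives $\Pr(|\|\bX\|^2-l|>\eta b/4)\le n^{-2}$.
\item[(F3)] $\bbE[\Lambda(\bX,\bX')^{1+s}]\le2q^{s-10\beta}$, by \eqref{eqn:beta} and $\rme^{l\rvC}\le q$.
\end{enumerate}

The {\em type} of $(\bx,\bx')$ is the triple $(\|\bx\|^2,\|\bx'\|^2,\langle\bx,\bx'\rangle)$. It determines $\Lambda$ and $\tau$. There are at most $n^{27}\le q^{\beta/8}$ types. For each type $t$, compute a rational number $\Lambda_t$ within a factor $1\pm q^{-2}$ of the value of $\Lambda$. Call $t$ {\em large} if $\Lambda_t>q^{1-4\beta}$. Let $p(\bx,t)$ be the probability that $(\bx,\bX')$ has type $t$, and put $e(\bx):=\sum_{t\text{ large}}\Lambda_tp(\bx,t)$. Let $N_{\mathrm{lg}}$ count the ordered pairs $a\ne a'$ for which $(\phi(a),\phi(a'))$ has a large type. By (F3) and Markov's inequality,
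\begin{equation}
\bbE N_{\mathrm{lg}}=O(q^{1-2\beta}),\qquad\bbE\,e(\bX)=O(q^{-6\beta}). \label{eqn:large}
\end{equation}

For each symbol $a$, character $\chi$, type $t$ that is not large, and possible squared norm $x$, define
\begin{align}
Y_{a,\chi,t}&:=\frac{\Lambda_t}q\sum_{a'\ne a}\chi(a')\big(\bone\{(\phi(a),\phi(a'))\mbox{ has type }t\}-p(\phi(a),t)\big),\\
Y_x&:=\frac1q\sum_a\bone\{\|\phi(a)\|^2=x\}-\Pr(\|\bX\|^2=x).
\end{align}
There are at most $q^3$ such statistics $Y$. Given $\phi(a)$, the first is a sum of independent centered terms bounded by $q^{-4\beta}$. Its variance is at most $\Lambda_t^2p(\phi(a),t)/q\le2q^{-4\beta}$, by (F1). The same bounds hold for $Y_x$. Rosenthal's inequality therefore gives $\bbE Y^{6/\beta}=O(q^{-12})$ for every $Y$. With \eqref{eqn:large}, the nonnegative potential
\begin{equation}
\Psi:=\sum_Y\big(q^{5\beta/4}Y\big)^{6/\beta}+q^{\beta-1}N_{\mathrm{lg}}+q^{2\beta-1}\sum_ae(\phi(a))
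\end{equation}
has expectation $o(1)$.

Expand the powers in $\Psi$, and represent each probability by an independent copy of $\bX'$. This writes $\Psi$ as a rational linear combination of polynomially many terms. Each term is the probability, given $\phi$, of an event determined by the Gram matrix of at most $6/\beta+1$ vectors. After some coordinates of $\phi$ have been fixed, this Gram matrix is a sum of $l$ independent matrices on a grid of polynomial size. Its law can be computed exactly by convolution. So the conditional expectations of $\Psi$ can be computed in polynomial time. Fix the coordinates one at a time, each time minimizing the conditional expectation over $\calX$. The resulting map has $\Psi\le1$.

Let $\calA$ be the set of symbols $a$ that belong to no pair of large type and satisfy $e(\phi(a))\le q^{-\beta}$ and $|\|\phi(a)\|^2-l|\le\eta b/4$. Then (b) holds. Because $\Psi\le1$, each of the first two requirements excludes at most $q^{1-\beta}$ symbols, and $|Y|\le q^{-5\beta/4}$ for every $Y$. In particular, the empirical law of $\|\phi(a)\|^2$ is within $q^{-\beta}$ of the law of $\|\bX\|^2$ in total variation. Together with (F2), this gives (a).

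For $a\in\calA$, large types do not occur in $\pi_{a,\chi}$. Up to a factor $1+O(q^{-2})$, any other type $t$ receives the weight
\begin{equation}
Y_{a,\chi,t}+\Lambda_t\,p(\phi(a),t)\big(\bone\{\chi=1\}-\chi(a)/q\big).
\end{equation}
For $\chi\ne1$, the absolute weights add up to $O(q^{-9\beta/8})\le q^{-\beta}$. For $\chi=1$, the measure is within $O(q^{-\beta})$ in norm of the weighted law in (F1). Since $\tau$ is bounded by a power of $\log n$, part (c) follows.\qed

\section{Proof of Lemma~\ref{lem:pair}}\label{app:pair}
\noindent{\em The maximal error probability.} Given $T_m=t$, the level of $m'\in\calR_m$ has density $h_{c,c'}(\langle\bu_m,\bu_{m'}\rangle)\rme^{t'}/M$ at $t'$, where $\psi(c)=t$ and $\psi(c')=t'$. Let $t$ lie in the window. By (P1), the expected number of $m'\in\calR_m$ with $-\log^2n\le T_{m'}\le t$ is at most $(1+o(1))\rme^t$. Outside $\calB_m\cup\calB_m'$, an error with $T_m\le\log n$ requires such an $m'$. Integrating against the density of $T_m$ gives, for each fixed $x$,
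\begin{equation}
\rmP_m(\mbox{error},\ T_m\le x)\le(\rme^x+o(1))f_n. \label{eqn:union}
\end{equation}
Taking $x=0$ and adding \eqref{eqn:local} proves the first bound in \eqref{eqn:pairconc}.

\smallskip
\noindent{\em A covering estimate.} We show next that, for each fixed $x$,
\begin{equation}
\limsup_{n\to\infty}\sigma\big(\min\nolimits_mT_m>x\big)\le\exp(-\rme^x). \label{eqn:void}
\end{equation}
Fix $R,u>0$ and let $\theta\sim\sigma$. Call $m$ a {\em candidate} if $|T_m|\le R$. Call a candidate $m$ {\em clean} if all other candidates lie in $\calR_m$. The expected number of candidates is at most $\rme^R$. If $m$ is a candidate that is not clean, then $\calB_m$ occurs. On $\{|T_m|\le R\}$, the density of $\sigma$ with respect to the law of $\theta$ under $\rmP_m$ is $O(\sqrt n/M)$. By (P2), the expected number of candidates that are not clean is therefore $o(1)$.

Let $\theta^\perp$ be a uniform unit vector orthogonal to $\theta$, and put $\theta':=\theta\cos\varphi+\theta^\perp\sin\varphi$ with $\varphi:=u/\sqrt{nP}$. Then $\theta'\sim\sigma$. For a candidate $m$, write $\bu_m=c_m\theta+\sqrt{1-c_m^2}\,\bw_m$, where $\bw_m$ is a unit vector orthogonal to $\theta$. We have $c_m^2/(1-c_m^2)=P+o(1)$. So by \eqref{eqn:psi}, the level of $m$ at $\theta'$ is
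\begin{equation}
T_m+\frac{u^2}2-u\sqrt n\,\langle\bw_m,\theta^\perp\rangle, \label{eqn:shift}
\end{equation}
up to a term that tends to zero in probability, uniformly in $\theta$ and $m$. For distinct clean candidates, (P1) gives $\langle\bw_m,\bw_{m'}\rangle=o(1)$. Realize $\theta^\perp$ as a normalized Gaussian vector. For any bounded number of clean candidates, the variables $\sqrt n\langle\bw_m,\theta^\perp\rangle$ then converge, given $\theta$ and uniformly in it, to independent standard normal variables. Define
\begin{equation}
g(t):=\Phi\Big(\frac{x-t-u^2/2}u\Big)\bone\{|t|\le R\},\qquad\Sigma:=\sum_{m\text{ clean}}g(T_m).
\end{equation}
The number of candidates is tight, so \eqref{eqn:shift} gives
\begin{equation}
\sigma\big(\min\nolimits_mT_m>x\big)\le\bbE\prod_{m\text{ clean}}(1-g(T_m))+o(1)\le\bbE\rme^{-\Sigma}+o(1).
\end{equation}
Let $g_1:=\int g(t)\rme^t\,\rmd t$ and $g_2:=\int g(t)^2\rme^t\,\rmd t$. Then $\bbE\Sigma=g_1-o(1)$, and (P1) gives $\bbE\Sigma^2\le g_2+g_1^2+o(1)$. Hence
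\begin{equation}
\bbE\rme^{-\Sigma}\le\rme^{-g_1}+\bbE|\Sigma-g_1|\le\rme^{-g_1}+\sqrt{g_2}+o(1).
\end{equation}
Let $Z,Z'$ be independent standard normal variables. As $R\to\infty$, $g_1$ tends to $\bbE\rme^{x-u^2/2-uZ}=\rme^x$. Also
\begin{equation}
g_2\le\bbE\rme^{x-u^2/2-u\max\{Z,Z'\}}\le\bbE\rme^{x-u^2/2-u(Z+Z')/2}=\rme^{x-u^2/4}.
\end{equation}
Letting $n$, then $R$, and then $u$ tend to infinity proves \eqref{eqn:void}.

\smallskip
\noindent{\em The average error probability.} Put
\begin{equation}
k(t):=\frac1M\sum_{m\in\calM}\rmP_m(\mbox{correct}\mid T_m=t),\qquad K(x):=\int_{-\infty}^xk(t)\rme^t\,\rmd t\le\rme^x.
\end{equation}
The conditional probabilities here are unchanged if $\theta\sim\sigma$. So $K(x)$ is the $\sigma$-probability that the decoded message lies in $\calM$ and has level at most $x$. The messages outside $\calM$ account for probability at most $(1-|\calM|/M)\rme^x=o(1)$. By \eqref{eqn:void}, $\liminf_nK(x)\ge1-\exp(-\rme^x)$. Integration by parts and Fatou's lemma give, for fixed $R$,
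\begin{equation}
\int_{-R}^Rk(t)\,\rmd t\ge-1+\int_{-R}^R\rme^{-x}K(x)\,\rmd x\ge-1+I_R-o(1),\qquad I_R:=\int_{\rme^{-R}}^{\rme^R}\frac{1-\rme^{-y}}{y^2}\,\rmd y.
\end{equation}
Split the error event according to whether $T_m>R$, $T_m<-R$ or $|T_m|\le R$. By \eqref{eqn:local} and \eqref{eqn:union},
\begin{equation}
\frac1{|\calM|}\sum_{m\in\calM}\eps_m\le\eps+\big[(\lambda-R)+\rme^{-R}+(2R+1-I_R)+o(1)\big]f_n.
\end{equation}
Finally, integrate $I_R$ by parts and use $\int_a^\infty y^{-1}\rme^{-y}\,\rmd y=-\log a-\gamma+o(1)$ as $a\downarrow0$. This shows that $I_R-R\to1-\gamma$. Letting $n$ and then $R$ tend to infinity proves the second bound in \eqref{eqn:pairconc}.\qed

\end{document}
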